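\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{exm}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Dnull}{\underline{D}}
\newcommand{\Act}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\kb}{\bar{\kappa}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}

\title{Designing Maximin Recommendations \\ with Many Actions and Limited Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation algorithm is usually built before anyone has seen how people respond to it.
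For binary decisions with a binary latent outcome and a known baseline distribution, McLaughlin and Spiess derive a maximin rule from the mistakes of the unassisted decision-maker.
In this article, we solve their problem for any number $K$ of actions and real-valued outcomes, and we allow outcomes to be selectively observed.
We find the exact guarantee of every rule, characterize all maximin rules, and show that randomization is needed at no more than $K(K-2)$ covariate values, a bound that is sharp.
The case $K=2$ recovers the earlier theorem and corrects it on part of its parameter range.
We then determine how much data a maximin rule requires.
If compliance with helpful advice is at least $\eps$ and the class of rules has VC dimension $v$, the optimal regret from $n$ fully observed cases is of order $\eps\min\{1,\sqrt{(v+\log(1/\eps))/n}\}$ for two actions and $\min\{\eps,\sqrt{v/n}\}$ for three or more.
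For two actions, this lowers the sample size from order $v/\eps^2$ for the existing implementation to order $v+\log(1/\eps)$.
For three actions, no procedure achieves such a saving.
\end{abstract}

\section{Introduction}

Organizations that introduce decision support tend to have long records of how their staff decided without it.
A hospital knows which diagnoses its doctors made, and a firm knows whom its managers hired.
These records show where advice could help.
They do not show when advice will be followed, and even advice that is right on average can do harm if it is followed in the wrong cases.

\citet{ms} address this problem with a maximin approach.
They assume that advice is followed with probability at least $\eps$ when it corrects a mistake, and at least $\kappa$ times as often as when it would create one.
Their main theorem states that a threshold rule in the baseline mistake rates has the best worst-case performance.
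The theorem covers two actions and a binary latent outcome, and it takes the joint distribution of outcomes, characteristics, and unassisted decisions as known.
Yet a doctor typically chooses among several treatments, sees only the outcome of the chosen one, and leaves behind a finite record.

This article solves the maximin problem for any finite number of actions and real-valued outcomes, and then relaxes the requirements on data in two directions.
The solution changes qualitatively between two and three actions.
With two actions, a recommendation can overturn only one baseline decision.
With three, the same recommendation reaches decision-makers who had different plans, and those whom it would hurt may follow it more often than those whom it would help.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:design} contains our main result, Theorem~\ref{thm:main}.
It reduces the design problem to a convex program over $K(K-1)$ compliance weights and describes all maximin rules in terms of its solution.
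At most $K(K-2)$ weights need to exceed their lower bound, and at most $K(K-2)$ covariate values need a randomized recommendation.
Both numbers vanish for $K=2$, which explains why the binary solution is so simple.
In that case we recover the rule of \citet{ms} when $\kappa\geq\eps$, and we show that their theorem needs a correction when $\kappa<\eps$.
With three actions, the best recommendation for one case depends on the rest of the population, and finding the best deterministic rule is NP-hard.
Theorem~\ref{thm:selective} extends the solution to selectively observed outcomes, a challenge that \citet[Section~5.1]{ms} raise but that their maximin results do not cover.

In Section~\ref{sec:learning}, we replace the known baseline distribution by a sample.
Theorem~\ref{thm:rates} gives upper and lower bounds on regret that match in the sample size, the complexity of the class of rules, and the compliance level.
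Already for two actions, the sample analog proposed by \citet{ms} can lose almost a factor $1/\eps$ against the optimal rate.
Subtracting a margin from the estimated gains removes this loss.
For three or more actions, we show that the slower rate cannot be avoided.

Our work belongs to a literature on advice that is only partly followed.
Apart from \citet{ms}, whose model and assumptions we adopt, the closest result is due to \citet[Theorem~3.2]{gp}.
They study Markov decision processes in which an adversary picks an adherence level for each state and period, and they find that the lowest level is least favorable and that a deterministic policy is optimal.
Here compliance can also vary with the decision-maker's own plan and with the outcome, and both conclusions fail from three actions on.
\citet{zhou} learns encouragement policies from data on take-up, and \citet{ge} study fairness under unknown compliance.
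\citet{alonso} and \citet{byun} take the opposite perspective of a human who is uncertain about the algorithm.
In triage and learning to defer \citep{raghu,mozannar} and in confounding-robust policy improvement \citep{kallus,gao}, the algorithm's choices are implemented directly.

We also draw on tools from statistical decision theory.
The worst case over compliance weights gains and losses differently, as do the asymmetric counterfactual utilities of \citet{benmichael}, and we handle unobserved outcomes with the classical extremal couplings \citep{cambanis,heckman}.
Our bound on randomization adapts the extreme-point argument of \citet{lindenstrauss}; for atomless covariates its conclusion is an instance of the purification theorem of \citet{dww}.
Our sample analysis builds on empirical welfare maximization \citep{kt,athey} and on the idea of penalizing estimated gains for their uncertainty \citep{swaminathan}.
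For one innovation and no covariates, \citet{tetenov} shows that asymmetric regret leads to conservative thresholds.
Our binary rate can be read as a counterpart for classes of rules, with an asymmetry that is derived from compliance.

\section{A Model of Recommendations with Many Actions}
\label{sec:model}

We begin by extending the model of \citet{ms} to many actions and general outcomes.
We first describe the decision problem and then state what the designer assumes about the human response.

\subsection{Decisions, Outcomes, and Recommendations}

A decision-maker chooses from a set $\Act$ of $K\geq2$ actions.
Action $d$ has an integrable potential outcome $Y(d)$, measured in the designer's utility.
Without assistance, the decision-maker would choose $\Dnull$, possibly using private information.
The algorithm observes characteristics $X$ with values in a standard Borel space.
We call the distribution $P$ of $(X,\Dnull,(Y(d))_{d\in\Act})$ the \emph{baseline}, and write
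\[
M_r=Y(r)-Y(\Dnull)
\]
for the gain from switching to action $r$.
Its positive and negative parts are $M_r^+$ and $M_r^-$.

The algorithm sends a message $R\in\Act\cup\{\varnothing\}$, where $\varnothing$ means that it stays silent.
A \emph{rule} $f$ specifies measurable probabilities $f_r(x)$ of sending each message $r$ at $x$, with randomization that is independent of the case.
For a deterministic rule we also write $R=f(X)$.
To \emph{withdraw} an action from a rule is to send $\varnothing$ whenever the rule would have recommended that action.

\begin{exm}[Hiring and diagnosis]
\label{exm:basic}
In the \emph{hiring model} of \citet{ms}, $\Act=\{0,1\}$, $Y(0)=0$, and $Y(1)=Y^*-c$ for an ability $Y^*\in\{0,1\}$ and a cost $c\in(0,1)$.
Rejecting a good applicant costs $c_I=1-c$, and hiring a bad one costs $c_{II}=c$.
In the \emph{diagnosis model}, the true condition is $Y^*\in\Act$ and $Y(d)=\Ind[Y^*=d]$.
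For $K=2$, its gains $M_r$ are twice those of the hiring model with $c=1/2$.
\end{exm}

\subsection{Compliance and Guarantees}

A \emph{response} to a rule consists of a final decision $D$ and a compliance indicator $C\in\{0,1\}$, jointly distributed with the case and the message, such that $C=1$ implies $R\neq\varnothing$ and $D=R$.
The response may depend on the rule in any way.
We fix $\kappa\geq0$ and $\eps\in(0,1]$ and impose two assumptions on the response to each rule.

\begin{asm}[Quality of the remaining decisions]
\label{asm:active}
$\E[(1-C)(Y(D)-Y(\Dnull))]\geq0$.
\end{asm}

\begin{asm}[Compliance with helpful and harmful advice]
\label{asm:compliance}
For all actions $r\neq d$, with $I_{rd}=\Ind[R=r,\Dnull=d]$, there are rates $p_{rd},q_{rd}\in[0,1]$ such that
\[
\E[I_{rd}\,C\,M_r^+]=p_{rd}\,\E[I_{rd}\,M_r^+],
\qquad
\E[I_{rd}\,C\,M_r^-]=q_{rd}\,\E[I_{rd}\,M_r^-],
\]
and such that $p_{rd}\geq\kappa\,q_{rd}$ and $p_{rd}\geq\eps$.%
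\footnote{If an expectation on the right is zero, its rate is not pinned down, and we require only that some value satisfies the inequalities. We read conditional probabilities given null events in the same way.}
\end{asm}

\noindent
Thus $p_{rd}$ is the share of the available gains that is realized when $r$ is recommended to someone who had planned on $d$, and $q_{rd}$ is the corresponding share of the losses.
In the hiring model, these are the probabilities of compliance given a baseline mistake and given no mistake.
Our assumptions are therefore implied by those in Theorem~1 of \citet{ms}, once their compliance indicator is set to zero for $R=\varnothing$.
We do not need their monotonicity assumption beyond the requirement that compliers take the recommended action.

The \emph{guarantee} of a rule is its worst-case gain over unassisted decisions,
\[
G(f)=\inf\,\E[Y(D)-Y(\Dnull)],
\]
where the infimum is over all responses to $f$ that satisfy Assumptions~\ref{asm:active} and~\ref{asm:compliance}.
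A rule is \emph{maximin} if it maximizes $G$ over all rules.
We write $G_P$ when the baseline varies.

\section{Designing Recommendations from Baseline Mistakes}
\label{sec:design}

We now solve for maximin rules, at first for a known baseline.
We then compare the solutions for two and for three actions, and finally allow outcomes to be selectively observed.
All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Maximin Rules for Any Number of Actions}

The solution is expressed through
\[
\kb=\max\{\kappa,\eps\},\qquad
\Lambda=\frac{\min\{1,\kb\}}{\eps}\geq1,\qquad
s(m)=m^+-\frac{m^-}{\kb},\qquad
\phi(t)=\min\{t,\Lambda t\}.
\]
The score $s$ rescales losses to reflect how selective compliance is.
The function $\phi$ reflects that the level of compliance is known only up to a factor $\Lambda$.
For actions $r\neq d$, let
\[
\psi_{rd}(x)=\E\bigl[\Ind[\Dnull=d]\,s(M_r)\,\big|\,X=x\bigr],
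\qquad
t_{rd}(f)=\E[f_r(X)\,\psi_{rd}(X)].
\]
Here $t_{rd}(f)$ is the total score of the cases in which $f$ proposes to replace $d$ by $r$.

The worst responses will come from a simple family, indexed by weights $w=(w_{rd})_{r\neq d}$ in $\W=[1,\Lambda]^{K(K-1)}$.
When the \emph{$w$-decision-maker} has planned on $d$ and is advised to take $r\neq d$, she complies with probability $\eps w_{rd}$ if $M_r>0$ and with probability $\eps w_{rd}/\kb$ if $M_r\leq0$, using independent noise.
In all other cases she keeps $\Dnull$.
Up to the factor $\eps$, the value of sending her the message $r$ at $x$ and the value of advising her optimally are
\[
\Psi_w(r,x)=\sum_{d\neq r}w_{rd}\,\psi_{rd}(x)
\quad\text{with}\quad
\Psi_w(\varnothing,x)=0,
\qquad
\Phi(w)=\E\Bigl[\max_{r\in\Act\cup\{\varnothing\}}\Psi_w(r,X)\Bigr].
\]

\begin{alg}[Learning from weighted mistakes]
\label{alg:main}
Choose a minimizer $w^*$ of the convex function $\Phi$ over $\W$.
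At almost every $x$, send only messages in $\argmax_r\Psi_{w^*}(r,x)$.
Break ties, at random if necessary, so that the resulting rule $f$ satisfies
\begin{equation}
\label{eq:ties}
t_{rd}(f)\geq0\ \text{ if }w^*_{rd}<\Lambda,
\qquad
t_{rd}(f)\leq0\ \text{ if }w^*_{rd}>1.
\end{equation}
\end{alg}

\begin{thm}[Maximin recommendations]
\label{thm:main}
For every $K\geq2$, $\kappa\geq0$, $\eps\in(0,1]$, and every baseline, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The guarantee of any rule $f$ is attained by a $w$-decision-maker and equals
\[
G(f)=\eps\sum_{r\neq d}\phi\bigl(t_{rd}(f)\bigr).
\]
\item The maximin guarantee is $\max_fG(f)=\eps\min_{w\in\W}\Phi(w)$.
For every minimizer $w^*$, ties can be broken as in \eqref{eq:ties}, and the possible outputs of Algorithm~\ref{alg:main} are exactly the maximin rules.
Some minimizer satisfies $\min_{d\neq r}w^*_{rd}=1$ for every action $r$.
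\item Some maximin rule is deterministic except on at most $K(K-2)$ atoms of the distribution of $X$.
\end{enumerate}
Moreover, whenever $\Lambda>1$, there is a baseline for which every maximin rule randomizes on $K(K-2)$ atoms.
\end{thm}

In words, the worst decision-maker complies as little as possible with those changes of plan that have a positive total score, and as much as possible with those that have a negative one.
The algorithm finds the decision-maker who is hardest to help and advises her optimally.
If ties have probability zero, then \eqref{eq:ties} holds automatically and the maximin rule is unique up to null sets.
If $X$ takes finitely many values, maximizing $G$ is a linear program.
Part~(i) also gives the exact objective for any restricted class of rules, whether or not the class contains an unrestricted solution.

The $w$-decision-maker only ever moves toward the recommendation, and her potential decisions do not depend on the rule.
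Theorem~\ref{thm:main} therefore remains true if one adds monotonicity or invariance of the response across rules.
Neither assumption would raise the guarantee of any rule.

\subsection{The Binary Case Revisited}

For $K=2$, each action has a single weight, so part~(ii) allows us to take $w^*\equiv1$.
A rule that maximizes $\Psi_{w^*}$ recommends $r$ only where $\psi_{r,1-r}\geq0$, so it satisfies \eqref{eq:ties}.
The maximin rules are thus exactly those that choose among the messages $1$, $0$, and $\varnothing$ according to the largest of $\psi_{10}(x)$, $\psi_{01}(x)$, and $0$.
In the hiring model, let $h(x)=\P(\Dnull=1\mid X=x)$, and let $m_d(x)$ be the probability of a mistake given $\Dnull=d$ and $X=x$.
Then
\begin{align*}
\kb\,\psi_{10}(x)&=\bigl((\kb c_I+c_{II})\,m_0(x)-c_{II}\bigr)(1-h(x)),\\
\kb\,\psi_{01}(x)&=\bigl((c_I+\kb c_{II})\,m_1(x)-c_I\bigr)\,h(x).
\end{align*}
This is Algorithm~1 of \citet{ms} with $\kb$ in place of $\kappa$.
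For $\kappa\geq\eps$, we recover their theorem, now also against randomized rules.

For $\kappa<\eps$, the replacement is necessary.
Compliance with harmful advice cannot exceed one, so $p_{rd}\geq\eps$ already implies $p_{rd}\geq\eps\,q_{rd}$, whereas the worst case in their proof sets $q_{rd}=\eps/\kappa>1$.
For a counterexample, let $c=1/2$, $\kappa=1/4$, $\eps=1/2$, and let $X$ be constant with $h=1/2$, $m_1=0$, and $m_0=3/4$.
Their rule stays silent because both mistake rates are below $4/5$, and so it guarantees no gain.
Recommending to hire guarantees $\eps\psi_{10}=1/32$.

\subsection{What Changes with a Third Action}

The binary solution treats each value of $x$ separately, and at $\kappa=1$ it coincides with triage, the optimal rule under full compliance \citep[Proposition~3]{ms}.
Both properties are lost with three actions.

\begin{exm}[Advice that is safe only when pooled]
Consider the diagnosis model with $\Act=\{1,2,3\}$, $\kappa=1$, and $\eps=1/4$, so that $\Lambda=4$.
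In each of two groups of patients, the doctor diagnoses $1$ or $2$ with equal probability, and the truth is $3$ whenever she is wrong.
In the first group, her two diagnoses are wrong with probabilities $0.9$ and $0.3$, so that $(\psi_{31},\psi_{32})=(0.4,-0.2)$.
In the second group, these numbers are reversed.

If only one group is present, triage recommends diagnosis $3$, which is right for $60\%$ of patients against the doctor's $40\%$.
Its guarantee is nevertheless $(0.4-4\cdot0.2)/4=-0.1$, and every rule other than silence has a negative guarantee.
If both groups are present in equal shares, recommending $3$ to everyone gives $t_{31}=t_{32}=0.1$ and guarantees $0.05$.
Hence any method that chooses the message at $x$ from the conditional distribution at $x$ alone either risks harm in a one-group population or forgoes the entire gain in the mixed one.
\end{exm}

Offsetting one group against another is a combinatorial task when groups cannot be split.
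The little randomization permitted in Theorem~\ref{thm:main}(iii) thus matters for computation.

\begin{prop}[Hardness of deterministic design]
\label{prop:hard}
Let $K=3$, and fix rational $\kappa$ and $\eps$ with $\Lambda>1$.
Given a finitely supported baseline with rational probabilities and outcomes, it is NP-hard to decide whether some deterministic rule has a positive guarantee.
\end{prop}

\subsection{Selectively Observed Outcomes}

Records of unassisted decisions usually reveal only the distribution of $(X,\Dnull,Y(\Dnull))$.
This leaves open both the distribution of the other outcomes and their dependence on the observed one.
The dependence matters because $s$ is nonlinear unless $\kb=1$, and even a randomized trial does not identify it in general.

Let $Q_{dd}(\cdot\mid x)$ be the observed quantile function of $Y(d)$ given $\Dnull=d$ and $X=x$.
For $r\neq d$, suppose the designer knows a quantile function $Q_{rd}(\cdot\mid x)$ that is a lower bound on that of $Y(r)$ given $\Dnull=d$ and $X=x$.
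We take these bounds to be jointly measurable and integrable.
Let $\mathcal{B}$ be the set of baselines that agree with the records and the bounds.
One member $\underline{P}$ of $\mathcal{B}$ is obtained by drawing $\zeta$ uniformly from $(0,1)$, independently of $(X,\Dnull)$, and setting, when $\Dnull=d$,
\[
Y(d)=Q_{dd}(\zeta\mid X),
\qquad
Y(r)=
\begin{cases}
Q_{rd}(\zeta\mid X)&\text{if }\kb\geq1,\\
Q_{rd}(1-\zeta\mid X)&\text{if }\kb<1,
\end{cases}
\qquad r\neq d.
\]

\begin{thm}[Maximin recommendations with selective observation]
\label{thm:selective}
For every rule $f$, we have $\min_{P\in\mathcal{B}}G_P(f)=G_{\underline{P}}(f)$.
Hence the rules that are maximin jointly over baselines in $\mathcal{B}$ and responses are exactly the outputs of Algorithm~\ref{alg:main} for $\underline{P}$.
The same holds for every subset of $\mathcal{B}$ that contains $\underline{P}$.
\end{thm}

A decision-maker with $\kb>1$ benefits from variation in the gains, since she tends to pick out the positive ones.
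The worst case then aligns the ranks of the outcomes, and for $\kb<1$ it reverses them.
In the hiring model with ability observed only after hiring, the theorem replaces $m_0(x)$ by its lower bound.
It also applies when $K=2$ and the records are combined with a randomized trial of the treatment in the same population.
Subtracting the observed $\P(Y(r)\leq y,\Dnull=r\mid X)$ from the trial's $\P(Y(r)\leq y\mid X)$ then identifies $Q_{r,1-r}$.
This gives a maximin rule for every $\kappa$ without ever observing two outcomes for one case.

\section{Learning Recommendations from a Sample}
\label{sec:learning}

So far, the designer has had access to population distributions.
We now ask how much of the maximin guarantee can be secured from $n$ independent draws from the baseline.
We propose a procedure, show that its rate is optimal, and compare it with the existing implementation.

\subsection{Empirical Guarantees with a Margin}

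We consider all baselines with $|Y(r)-Y(d)|\leq1$ for all $r,d$, fix $\kappa>0$, and let $L=\max\{1,1/\kappa\}$, so that $-L\leq s(M_r)\leq1$.
Let $\F$ be a class of deterministic rules that is closed under withdrawing actions.
We take it to be countable to avoid questions of measurability.
Let $v$ be the largest, over actions $r$, of the VC dimensions of the families $\{\{x:f(x)=r\}:f\in\F\}$, and assume $1\leq v<\infty$.
Because randomization can help, we compete with the set $\conv\F$ of finite mixtures of rules in $\F$, drawn case by case.
The \emph{regret} of a procedure $\hat f$, which may return any rule, is
\[
\mathrm{Reg}_n(\hat f)=\sup_P\,\E\bigl[V_P-G_P(\hat f)\bigr],
\qquad
V_P=\sup_{f\in\conv\F}G_P(f).
\]
Since $0\leq V_P\leq\eps$, silence has regret at most $\eps$.
A useful procedure has to do substantially better than that.

\begin{alg}[Learning from mistakes with a margin]
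\label{alg:sample}
Let $\hat t_{rd}(f)=\frac1n\sum_{i=1}^nf_r(X_i)\,\Ind[\Dnull_i=d]\,s(M_{r,i})$.
Given a margin $\gamma\geq0$, maximize
\[
\sum_{r\in S}\sum_{d\neq r}\phi\bigl(\hat t_{rd}(f)-\gamma\bigr)
\]
over sets $S\subseteq\Act$ and rules $f\in\conv\F$ that recommend only actions in $S$.
Return the maximizing rule.
\end{alg}

\noindent
The maximum exists because, for each $S$, the feasible vectors $\hat t(f)$ form a polytope.
A margin above one forces silence.
Our main choice of margin is
\[
\gamma_n=L\,\frac{c_0\sqrt{v}+\sqrt{2\log\Lambda}}{\sqrt n},
\]
where $c_0\geq1$ is the constant in \eqref{eq:vc} below, which depends only on $K$.

\begin{thm}[Optimal rates]
\label{thm:rates}
For every such class $\F$, every $n\geq1$, and every $\eps\in(0,1]$,
\[
\inf_{\hat f}\mathrm{Reg}_n(\hat f)\asymp
\begin{cases}
\displaystyle\eps\,\min\Bigl\{1,\sqrt{\frac{v+\log(1/\eps)}{n}}\Bigr\}&\text{if }K=2,\\[2.5ex]
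\displaystyle\min\Bigl\{\eps,\sqrt{\frac vn}\Bigr\}&\text{if }K\geq3,
\end{cases}
\]
where $\asymp$ means equality up to positive factors that depend only on $K$ and $\kappa$.
For $K=2$, Algorithm~\ref{alg:sample} attains the rate with $\gamma=\gamma_n$.
For $K\geq3$, it does so with $\gamma=0$ if $n\geq v/\eps^2$ and with $\gamma=2$ otherwise.
The lower bounds already hold in the diagnosis model.
\end{thm}

To bring regret below a small fraction $\alpha$ of $\eps$, the designer therefore needs of the order of $(v+\log(1/\eps))/\alpha^2$ cases with two actions and $v/(\alpha\eps)^2$ cases with three.
With two actions, a recommendation whose score is close to zero can be withdrawn at little cost.
With three, a recommendation may clearly help against one plan while its score against another is close to zero.
The designer must then keep it and learn the second score to precision of order $\alpha\eps$.
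If an optimal rule in $\conv\F$ has $t_{rd}\geq2\gamma_n$ for all recommended $r$ and all $d\neq r$, this difficulty is absent, and inequality \eqref{eq:oracle} below shows that the margin $\gamma_n$ achieves the fast rate at that baseline for any $K$.

\subsection{Comparison with the Sample Analog}

For the hiring model, \citet[Section~5.5]{ms} propose a cost-weighted classification problem.
When $\kappa\geq\eps$, its sample objective is $\kappa(\hat t_{10}(f)+\hat t_{01}(f))$.
On a finite covariate space, their plug-in rule with sample frequencies maximizes the same objective.
This objective identifies the right rule in the population, but it understates the cost of a harmful recommendation by the factor $\Lambda$.

\begin{prop}[Cost of omitting the margin]
\label{prop:analog}
Let $K=2$ and $\eps\leq\kappa$, let $X$ take $v$ values, let $\F$ contain all deterministic rules, and let $n\geq v$.
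There is a baseline in the hiring model with $c=1/2$ for which every maximizer $\hat f$ of $\hat t_{10}+\hat t_{01}$ over $\F$ has
\[
\E[G(\hat f)]\leq-c_\kappa\sqrt{v/n},
\]
where $c_\kappa>0$ depends only on $\kappa$.
\end{prop}

The sample analog thus needs of the order of $v/(\alpha\eps)^2$ cases even with two actions.
Algorithm~\ref{alg:sample} reduces the dependence on $1/\eps$ from quadratic to logarithmic.

\section{Conclusion}

This article extends maximin recommendation design to many actions, general outcomes, selective observation, and finite samples.
Baseline mistakes remain the right input in all of these settings, but with more than two actions they have to be weighted by the least favorable pattern of compliance.
Low compliance is nearly costless for learning with two actions, and it raises the required sample size quadratically with three.
Some questions remain open.
We have not optimized how the rates depend on $K$ and $\kappa$, and our sample results do not cover estimation of the quantile bounds in Theorem~\ref{thm:selective}.
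We also take $\kappa$ and $\eps$ as given, since unassisted decisions carry no information about them.

\newpage
\appendix
\begin{center}
\Large\textsc{Appendix}
\end{center}

\section{Proofs}
\label{sec:proofs}

We repeatedly use that $\phi(t)=\min_{w\in[1,\Lambda]}wt$ is concave, strictly increasing, positively homogeneous, and $\Lambda$-Lipschitz.
We also use that on a finite covariate space every array $(\psi_{rd}(x))$ arises from a baseline.
To see this, let $X$ and $\Dnull$ be independent and uniform, and set $Y(\Dnull)=0$ and $Y(r)=s^{-1}(K\psi_{r\Dnull}(X))$ for $r\neq\Dnull$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).}
Any response satisfies
\begin{equation}
\label{eq:decomp}
Y(D)-Y(\Dnull)=\sum_{r\neq d}I_{rd}\,C\,M_r+(1-C)\bigl(Y(D)-Y(\Dnull)\bigr).
\end{equation}
The last term has non-negative expectation by Assumption~\ref{asm:active}.
Fix $r\neq d$, and write $a=\E[I_{rd}M_r^+]$, $b=\E[I_{rd}M_r^-]$, $p=p_{rd}$, and $q=q_{rd}$.
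Since the message is drawn with probabilities $f_r(X)$, we have $a-b/\kb=t_{rd}(f)$.
Assumption~\ref{asm:compliance} gives $p\geq\kappa q$ and $p\geq\eps\geq\eps q$, and hence $p\geq\kb q$.
Let $p'=\min\{p,\kb\}$.
Then $\eps\leq p'\leq\min\{1,\kb\}=\eps\Lambda$, and $q\leq p'/\kb$ because $q\leq p/\kb$ and $q\leq1$.
Therefore
\[
\E[I_{rd}\,C\,M_r]=pa-qb\geq p'(a-b/\kb)\geq\eps\,\phi(t_{rd}(f)).
\]
Summing over pairs shows $G(f)\geq\eps\sum_{r\neq d}\phi(t_{rd}(f))$.

Conversely, for $w\in\W$ the rates $p=\eps w_{rd}$ and $q=\eps w_{rd}/\kb$ lie in $[0,1]$ and satisfy $p\geq\eps$ and $p=\kb q\geq\kappa q$.
The $w$-decision-maker has these rates and makes the last term of \eqref{eq:decomp} zero.
She thus satisfies both assumptions for every rule, and her gain is $\eps\sum_{r\neq d}w_{rd}t_{rd}(f)$.
Choosing $w_{rd}=1$ if $t_{rd}(f)\geq0$ and $w_{rd}=\Lambda$ otherwise attains the bound.

In the hiring model, she also belongs to the class of responses in \citet{ms}.
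Her active decision is $\Dnull$, and her compliance type is the indicator that she would follow the recommendation $1-\Dnull$.
Given $\Dnull$ and any message, this indicator has mean $p$ after a mistake and $q$ otherwise.
The worst case over their class is therefore also $G(f)$.

\medskip\noindent\emph{Part (ii).}
Up to null sets, the rules form a convex and weak$^*$-compact subset of $L^\infty(P_X)^{K+1}$, where $P_X$ is the distribution of $X$.
Each $\psi_{rd}$ is integrable, so $f\mapsto t(f)=(t_{rd}(f))_{r\neq d}$ is linear and weak$^*$-continuous.
Its image $\mathcal{T}\subset\mathbb{R}^{K(K-1)}$ is convex and compact.
For a bilinear function on a product of compact convex sets, maximum and minimum may be exchanged \citep{sion}.
With part~(i), this gives
\[
\max_fG(f)/\eps=\max_{t\in\mathcal{T}}\min_{w\in\W}\langle w,t\rangle=\min_{w\in\W}\max_{t\in\mathcal{T}}\langle w,t\rangle=\min_{w\in\W}\Phi(w).
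\]
The last step uses $\langle w,t(f)\rangle=\E[\sum_rf_r(X)\Psi_w(r,X)]$.
In particular, a maximin rule exists.
For any minimizer $w^*$ and any rule $f$,
\[
G(f)/\eps\leq\langle w^*,t(f)\rangle\leq\Phi(w^*),
\]
and $f$ is maximin if and only if both inequalities are equalities.
The first is an equality exactly when \eqref{eq:ties} holds.
The second is an equality exactly when $f$ almost surely sends only maximizers of $\Psi_{w^*}(\cdot,X)$.
This proves the characterization and shows that \eqref{eq:ties} can be met.

Finally, divide each row $(w^*_{rd})_{d\neq r}$ by its smallest entry, which is at least one.
The new weights lie in $\W$, and no $\Psi_w(r,x)^+$ increases.
Since $\Phi(w)=\E[\max_{r\in\Act}\Psi_w(r,X)^+]$, they again minimize $\Phi$.

\medskip\noindent\emph{Part (iii).}
Let $S\subseteq\Act$ be minimal under inclusion such that some maximin rule almost surely recommends only actions in $S$.
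As $G$ is concave and weak$^*$-continuous, the maximin rules with this property form a non-empty compact convex set.
By the Krein--Milman theorem, this set has an extreme point $f$.
For every $r\in S$, some $t_{rd}(f)$ is positive.
Otherwise withdrawing $r$ would not lower $G$, contrary to the minimality of $S$.
Hence the set
\[
N=\{(r,d):r\in S,\ d\neq r,\ t_{rd}(f)=0\}
\]
has at most $K(K-2)$ elements.

Let $A$ be the set of $x$ at which $f$ randomizes, and suppose that it contains disjoint sets $A_0,\dots,A_{|N|}$ of positive probability.
After shrinking them, we may assume that there are $\eta>0$ and messages $a_j\neq b_j$ in $S\cup\{\varnothing\}$ that both have probability at least $\eta$ throughout $A_j$.
Let $u_j=\Ind_{A_j}(e_{a_j}-e_{b_j})$, where $e_a$ is the unit vector of message $a$.
These $|N|+1$ directions are linearly independent, so some non-zero linear combination $u$ has $t_{rd}(u)=0$ for all $(r,d)\in N$.

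For small $|\theta|$, $f+\theta u$ is a rule that recommends only actions in $S$.
The zero coordinates of $t(f)$ stay zero, and the others keep their signs.
Thus $G(f+\theta u)$ is affine in $\theta$ near zero, and it is constant there because zero is a maximizer.
This contradicts the choice of $f$ as an extreme point.
It follows that the restriction of $P_X$ to $A$ has no atomless part and at most $|N|$ atoms.
On a standard Borel space these atoms are points.
Changing $f$ on a null set proves the claim.

\medskip\noindent\emph{Sharpness.}
There is nothing to prove for $K=2$, so let $K\geq3$ and $\Lambda>1$.
Let $X$ be uniform on the pairs $(r,j)$ with $r\in\Act$ and $0\leq j\leq K-2$.
For each $r$, label the other actions $0,\dots,K-2$, and view $(\psi_{rd})_{d\neq r}$ as a vector $\psi_{r\cdot}$ with unit vectors $e_0,\dots,e_{K-2}$.
Set
\[
\psi_{r\cdot}(r,0)=e_1+\dots+e_{K-2},
\qquad
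\psi_{r\cdot}(r,j)=(1+\Lambda)e_0-2e_j\quad(j\geq1),
\]
and let all scores of actions $r'\neq r$ at $(r,j)$ equal $-1$.
Since $\phi$ is strictly increasing, a maximin rule sends only $r$ or $\varnothing$ at $(r,j)$, and it always sends $r$ at $(r,0)$.
With $a_{rj}=f_r(r,j)$, its guarantee is a positive multiple of
\[
\sum_{r\in\Act}\sum_{j=1}^{K-2}\bigl[(1+\Lambda)a_{rj}+\phi(1-2a_{rj})\bigr].
\]
Each summand has slope $\Lambda-1>0$ for $a_{rj}<1/2$ and slope $1-\Lambda<0$ for $a_{rj}>1/2$.
Hence $a_{rj}=1/2$ at all $K(K-2)$ points with $j\geq1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We reduce from the NP-complete subset-sum problem \citep{karp}: given positive integers $a_1,\dots,a_m$ and $b$, decide whether some of the $a_i$ sum to $b$.
Let $X$ be uniform on $\{0,\dots,m\}$ and $\eta=(\Lambda-1)/(2\Lambda)$.
Let $(\psi_{31},\psi_{32})$ equal $(a_i,-a_i)$ at $i\geq1$ and $(-b,b+\eta)$ at $0$, and let all other scores equal $-1$.
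The corresponding baseline can be written down in polynomial time.

Recommending $1$ or $2$ only lowers the guarantee, so consider a rule that recommends $3$ on a set $J$ and is silent elsewhere.
Let $z=\sum_{i\in J\setminus\{0\}}a_i-b\,\Ind[0\in J]$, which is an integer.
The guarantee is a positive multiple of
\[
\phi(z)+\phi\bigl(-z+\eta\,\Ind[0\in J]\bigr)\leq-(\Lambda-1)|z|+\tfrac12(\Lambda-1)\,\Ind[0\in J].
\]
This can be positive only if $0\in J$ and $z=0$, and in that case the left-hand side equals $\eta>0$.
So a positive guarantee is possible exactly when the subset-sum instance has a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selective}]
Fix $P\in\mathcal{B}$ and $r\neq d$, and condition on $\Dnull=d$ and $X=x$.
Let $F_r$ and $F_d$ be the conditional distribution functions of $Y(r)$ and $Y(d)$.
Then $\E[M_r^+]=\int\P(Y(d)\leq y<Y(r))\,dy$, and
\[
(F_d(y)-F_r(y))^+\leq\P(Y(d)\leq y<Y(r))\leq\min\{F_d(y),1-F_r(y)\}.
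\]
The pair $(F_d^{-1}(\zeta),F_r^{-1}(\zeta))$ attains the lower bound for all $y$, and the pair $(F_d^{-1}(\zeta),F_r^{-1}(1-\zeta))$ attains the upper bound for all $y$.
Moreover,
\[
s(m)=m/\kb+(1-1/\kb)\,m^+,
\]
and $\E[M_r]$ depends only on the marginals.
Given the marginals, $\E[s(M_r)]$ is therefore minimized by the first pair if $\kb\geq1$ and by the second if $\kb<1$.
Since $s$ is increasing, replacing $F_r^{-1}$ by its lower bound $Q_{rd}(\cdot\mid x)$ cannot increase this minimum.

Hence $\psi_{rd}$ under $P$ is almost everywhere at least $\psi_{rd}$ under $\underline{P}$, simultaneously for all $r\neq d$.
The two baselines have the same distribution of $X$, so Theorem~\ref{thm:main}(i) gives $G_P(f)\geq G_{\underline{P}}(f)$ for every $f$.
As $\underline{P}\in\mathcal{B}$, the minimum is attained, and the remaining claims follow from Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
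We have $1/L\leq\eps\Lambda\leq1$ and $\kappa\leq\kb\leq\max\{1,\kappa\}$.
Since $v\geq1$, it follows that $v+\log\Lambda\asymp v+\log(1/\eps)$.

\medskip\noindent\emph{Step 1: An oracle inequality.}
For a fixed function $g$ bounded in absolute value by $L$ and a family of sets $A$ of VC dimension at most $v$, the expected supremum of the absolute deviations of the sample means of $g\Ind_A$ from their expectations is at most a universal constant times $L\sqrt{v/n}$ \citep[Lemmas~A.1 and~A.4]{kt}.
Let $\xi=\max_{r\neq d}\sup_{f\in\F}|\hat t_{rd}(f)-t_{rd}(f)|$.
By linearity, the supremum is the same over $\conv\F$.
Summing the bound over pairs $(r,d)$ gives
\begin{equation}
\label{eq:vc}
\E[\xi]\leq c_0L\sqrt{v/n}
\end{equation}
for some $c_0\geq1$ that depends only on $K$.

Let $(\hat S,\hat f)$ be the maximizer in Algorithm~\ref{alg:sample}, let $(S,f)$ be any feasible pair, and let $Z=(\xi-\gamma)^+$.
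Then $t_{rd}(\hat f)\geq\hat t_{rd}(\hat f)-\gamma-Z$ and $\hat t_{rd}(f)-\gamma\geq t_{rd}(f)-2\gamma-Z$.
Also $t_{rd}(\hat f)=0$ for $r\notin\hat S$.
As $\phi$ is increasing and $\Lambda$-Lipschitz, optimality of $(\hat S,\hat f)$ yields
\begin{equation}
\label{eq:oracle}
\frac{G(\hat f)}{\eps}
\geq\sum_{r\in\hat S}\sum_{d\neq r}\phi\bigl(\hat t_{rd}(\hat f)-\gamma\bigr)-K^2\Lambda Z
\geq\sum_{r\in S}\sum_{d\neq r}\phi\bigl(t_{rd}(f)-2\gamma\bigr)-2K^2\Lambda Z.
\end{equation}
Changing one observation changes $\xi$ by at most $2L/n$.
The bounded-differences inequality \citep{mcdiarmid} therefore gives $\P(\xi>\E[\xi]+u)\leq\exp(-nu^2/(2L^2))$ for $u\geq0$.
For $\gamma=\gamma_n$, this and \eqref{eq:vc} imply $\P(Z>u)\leq\Lambda^{-1}\exp(-nu^2/(2L^2))$.
Integrating over $u$, we obtain
\begin{equation}
\label{eq:excess}
\Lambda\,\E[Z]\leq L\sqrt{\pi/(2n)}.
\end{equation}

\medskip\noindent\emph{Step 2: Upper bounds.}
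Let $K=2$ and $\gamma=\gamma_n$.
Given $f\in\conv\F$, let $S=\{r:t_{r,1-r}(f)\geq2\gamma_n\}$, and withdraw the other actions from $f$.
The resulting pair is feasible, and for it the last sum in \eqref{eq:oracle} equals
\[
\sum_r\bigl(t_{r,1-r}(f)-2\gamma_n\bigr)^+\geq G(f)/\eps-4\gamma_n.
\]
By \eqref{eq:excess}, the regret is at most $\eps(4\gamma_n+11L/\sqrt n)$.
If $v+\log\Lambda>n$, then $\gamma_n>1$, the algorithm is silent, and the regret is at most $\eps$.
Together these give the upper bound for $K=2$.

For $K\geq3$ and $\gamma=0$, use \eqref{eq:oracle} with $S=\Act$.
The regret is at most $2K^2\eps\Lambda\E[\xi]\leq2K^2c_0L\sqrt{v/n}$.
For $\gamma=2$, the algorithm is silent and the regret is at most $\eps$.

\medskip\noindent\emph{Step 3: Baselines for the lower bounds.}
Fix an action $r$ and points $x_1,\dots,x_v$ that are shattered by the sets $\{f=r\}$.
By closure under withdrawal, for every subset of these points, $\F$ contains a rule that recommends $r$ on the subset and is silent on the remaining points.
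We use diagnosis baselines with $\Dnull\neq r$ and $Y^*\in\{r,\Dnull\}$.
Then $M_{r'}\leq0$ for every $r'\neq r$, so recommending other actions never raises the guarantee.
We set
\[
\P(Y^*=r\mid X,\Dnull)=\frac{1+\kb\mu}{1+\kb},
\qquad
|\mu|\leq\mu_0=\frac{1}{2\max\{1,\kappa\}},
\]
where $\mu$ may depend on $(X,\Dnull)$.
This makes $\E[s(M_r)\mid X,\Dnull]=\mu$.
The Kullback--Leibler divergence between the conditional distributions for $\mu$ and $\mu'$ is at most their $\chi^2$-divergence, which is
\begin{equation}
\label{eq:kl}
\frac{\kb(\mu-\mu')^2}{(1+\kb\mu')(1-\mu')}\leq4\kb(\mu-\mu')^2.
\end{equation}

For any procedure, write $a_j=\hat f_r(x_j)\in[0,1]$.
We use Assouad's argument \citep[see][Chapter~2]{tsybakov}.
Suppose that baselines are indexed by $\sigma\in\{0,1\}^v$, and that the samples from any two that differ in a single coordinate $j$ have divergence at most $1/2$.
By Pinsker's inequality, their total variation distance is at most $1/2$, so the expectations of $|a_j-\sigma_j|$ under the two sum to at least $1/2$.
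Averaging over $\sigma$ and $j$ shows that, for some $\sigma$,
\begin{equation}
\label{eq:assouad}
\frac1v\sum_{j=1}^v\E_\sigma|a_j-\sigma_j|\geq\frac14.
\end{equation}

\medskip\noindent\emph{Step 4: Two actions, the term $v$.}
Let $X$ be uniform on the $v$ points, let $\Dnull=1-r$, and let $\mu=(2\sigma_j-1)\delta$ at $x_j$, where $\delta=\min\{\mu_0,\sqrt{v/(32\kb n)}\}$.
Since $\phi(t)\leq t$,
\[
G(\hat f)\leq\frac{\eps\delta}{v}\sum_ja_j(2\sigma_j-1),
\qquad\text{while}\qquad
V_P\geq\frac{\eps\delta}{v}\sum_j\sigma_j.
\]
Thus $V_P-G(\hat f)\geq(\eps\delta/v)\sum_j|a_j-\sigma_j|$.
By \eqref{eq:kl}, neighboring samples have divergence at most $16\kb n\delta^2/v\leq1/2$.
By \eqref{eq:assouad}, the regret is at least $\eps\delta/4$.

\medskip\noindent\emph{Step 5: Two actions, the term $\log\Lambda$.}
Let $X=x_1$, and consider the two baselines $P_\pm$ with $\mu=\pm\delta$, where now $\delta=\min\{\mu_0,\sqrt{\log\Lambda/(32\kb n)}\}$.
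Write $\alpha_\pm$ for the expectation of $a_1$ under $P_\pm$.
The expected shortfall from $V_P$ is at least $\eps\delta(1-\alpha_+)$ under $P_+$ and at least $\eps\Lambda\delta\alpha_-$ under $P_-$.
If $\alpha_+\leq1/2$, the former is at least $\eps\delta/2$.
Otherwise, apply the data-processing inequality to a coin that lands heads with probability $a_1$.
Since binary entropy is at most $\log2$, \eqref{eq:kl} gives
\[
\tfrac12\log\frac1{\alpha_-}-\log2
\leq\alpha_+\log\frac{\alpha_+}{\alpha_-}+(1-\alpha_+)\log\frac{1-\alpha_+}{1-\alpha_-}
\leq16\kb n\delta^2\leq\tfrac12\log\Lambda.
\]
Hence $\alpha_-\geq1/(4\Lambda)$.
In either case the regret is at least $\eps\delta/4$.
The larger of the bounds from Steps~4 and~5 has the order claimed for $K=2$.

\medskip\noindent\emph{Step 6: Three or more actions.}
Choose two distinct actions $d_1,d_2\neq r$.
Let $X$ be uniform on the $v$ points and $\Dnull$ independently uniform on $\{d_1,d_2\}$.
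Let $\delta=\min\{\mu_0/2,\Lambda\sqrt{v/(16\kb n)}\}$.
At $x_j$, set $\mu=\delta$ if $\Dnull=d_1$ and $\mu=-2\delta(1-\sigma_j)/\Lambda$ if $\Dnull=d_2$.
Then
\[
t_{rd_1}(\hat f)=\frac{\delta}{2v}\sum_ja_j\geq0,
\qquad
t_{rd_2}(\hat f)=-\frac{\delta}{\Lambda v}\sum_ja_j(1-\sigma_j)\leq0.
\]
By Theorem~\ref{thm:main}(i), $G(\hat f)\leq\frac{\eps\delta}{2v}\sum_ja_j(2\sigma_j-1)$, with equality for rules that recommend only $r$.
Thus $V_P-G(\hat f)\geq\frac{\eps\delta}{2v}\sum_j|a_j-\sigma_j|$.
By \eqref{eq:kl}, neighboring samples have divergence at most
\[
\frac{n}{2v}\cdot4\kb\Bigl(\frac{2\delta}{\Lambda}\Bigr)^2\leq\frac12.
\]
By \eqref{eq:assouad}, the regret is at least $\eps\delta/8$.
Since $\eps\Lambda\geq1/L$, this is at least a constant times $\min\{\eps,\sqrt{v/n}\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:analog}]
Here $\kb=\kappa$.
We work in the binary diagnosis model, since passing to the hiring model with $c=1/2$ halves all scores and leaves the maximizers unchanged.
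Take the baseline of Step~3 above with $r=1$, $\Dnull=0$, $X$ uniform, and $\mu=-\delta$ at every point, with $\delta$ chosen below.
Let $T_j=\sum_i\Ind[X_i=x_j]\,s(M_{1,i})$.
Every maximizer recommends action $1$ at $x_j$ when $T_j>0$.

Fix $j$, and consider the auxiliary baseline that sets $\mu=0$ at $x_j$ and is otherwise the same.
Under it, the summands of $T_j$ are independent, centered, bounded by $L$, and have variance $1/(v\kappa)$.
Thus $\omega^2=\E[T_j^2]=n/(v\kappa)\geq1/\kappa$ and
\[
\E[T_j^4]\leq L^2\omega^2+3\omega^4\leq(\kappa L^2+3)\,\omega^4.
\]
H\"older's inequality gives $(\E|T_j|)^2\geq\omega^6/\E[T_j^4]$.
The Cauchy--Schwarz inequality gives $\E|T_j|=2\E[T_j^+]\leq2\omega\sqrt{\P(T_j>0)}$.
Hence $T_j>0$ has probability at least $\beta=1/(4\kappa L^2+12)$ under the auxiliary baseline.

Now choose $\delta=\min\{\mu_0,\beta/\sqrt{8\kappa}\}\sqrt{v/n}$.
By \eqref{eq:kl} and Pinsker's inequality, the samples from the two baselines have total variation distance at most $\sqrt{2\kappa n\delta^2/v}\leq\beta/2$.
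So $\P(T_j>0)\geq\beta/2$ under the original baseline, for every $j$.
There $t_{01}(\hat f)=0$ and $t_{10}(\hat f)=-(\delta/v)\sum_j\hat f_1(x_j)\leq0$, and Theorem~\ref{thm:main}(i) yields
\[
\E[G(\hat f)]\leq-\eps\Lambda\,\delta\beta/2=-\min\{1,\kappa\}\,\delta\beta/2.
\qedhere
\]
\end{proof}

\end{document}
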